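# A short look at sequence submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernardini, Fagnani and Piacentini showed that a greedy algorithm that may insert elements at any position attains a fraction $1-1/e$ of the optimum for monotonic submodular functions on fully extendable sets of sequences. We give a shorter proof of their theorem in its full generality. It rests on one invariant: if no insertion into a sequence gains more than $\delta$, this remains true after an insertion. The invariant makes it unnecessary to follow individual elements of the optimal sequence. We also prove their second theorem, on recursively defined objectives, by a single integral identity.

**Keywords:** Sequence submodularity; Greedy algorithms; Approximation guarantees

## 1. Introduction

In scheduling, search and recommendation, the reward earned by a collection of objects depends on the order in which they are used. Such rewards often have *diminishing returns*, which suggests building a solution greedily. Appending the best object at each step can, however, perform arbitrarily badly. Bernardini, Fagnani and Piacentini [1] therefore let the greedy algorithm insert the new object anywhere. Their main result [1, Theorem 1] guarantees a fraction $1-1/e$ of the optimum.

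Their proof merges the current sequence with an optimal one and treats each new element separately. It strips away the other new elements in turn, until the contribution of the chosen element can be compared with a move available to the algorithm. This requires two indexed families of sequences and an induction inside a telescoping sum.

In this paper, we replace that argument by one induction on a property of a single sequence: *no insertion gains more than $\delta$*. The inductive step is the definition of submodularity, applied once. The proof uses no earlier result.

Section 2 reviews earlier work, and Section 3 sets out the problem. Section 4 proves the main theorem (Theorem 1) and compares the proof with the original. Section 5, which is not needed for the main theorem, treats the recursive objectives of [1] (Theorem 2 and Corollary 1). Section 6 concludes.

## 2. Related work

Nemhauser, Wolsey and Fisher [2] proved the $1-1/e$ guarantee for set functions. We retain their overall plan, in which each greedy step out of $T$ closes at least a fraction $1/T$ of the gap to the optimum. Streeter and Golovin [3] and Alaei, Makhdoumi and Malekian [4] carried this plan over to algorithms that append elements to a sequence.

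Bernardini et al. [1,5] introduced the insertion algorithm. The definitions below, the two theorems, and the use of a common supersequence in place of a union are theirs. Qian et al. [6] obtained the same ratio for an evolutionary algorithm, using a definition of submodularity that allows many elements to be deleted at once.

The fact that a bound on a marginal gain stays valid as a set grows is classical, and underlies Minoux's accelerated greedy algorithm [7]. It is also known that greedy guarantees need less than submodularity; see Disser and Weckbecker [8]. The identity in Section 5 is the level-set formula for the Lovász extension [9], written for sequences.

Our contribution is to use one bound on all insertions as the induction hypothesis, and to apply the level-set formula to the recursive objectives. We know of no earlier proof of the main theorem simpler than the one in [1], so we take that as our point of comparison.

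## 3. Problem statement

Let $\mathbb H(\Omega)$ be the set of finite sequences over a set $\Omega$, including the empty sequence $\varnothing$. We write $|S|$ for the length of $S$, $Q\perp R$ for concatenation, and $Q\le R$ if $Q$ can be obtained by deleting entries of $R$.

**Definition 1.** A set $\mathcal I\subseteq\mathbb H(\Omega)$ is **fully extendable** if:

1. it contains every sequence of length one;
2. it contains every subsequence of each of its members;
3. any $Q,R\in\mathcal I$ have a common supersequence $U\in\mathcal I$ with $|U|\le |Q|+|R|$.

**Definition 2.** A function $J:\mathcal I\to\mathbb R$ is **$\mathcal I$-monotonic** if, whenever $Q\perp\sigma\perp R\in\mathcal I$ with $\sigma\in\Omega$,

$$J(Q\perp R)\le J(Q\perp\sigma\perp R). \tag{1}$$

It is **$\mathcal I$-submodular** if, whenever $Q\perp\sigma_1\perp R\perp\sigma_2\perp S\in\mathcal I$ with $\sigma_1,\sigma_2\in\Omega$,

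$$J(Q\perp\sigma_1\perp R\perp\sigma_2\perp S)+J(Q\perp R\perp S)\le J(Q\perp\sigma_1\perp R\perp S)+J(Q\perp R\perp\sigma_2\perp S). \tag{2}$$

These are Definitions 4–6 of [1]. We have moved two terms across the inequality in (2), to show that the two distinguished entries play the same role.

For $A,B\in\mathcal I$, we write $A\to B$ if $A\le B$ and $|B|=|A|+1$. We call this an *insertion* into $A$, with *gain* $J(B)-J(A)$. If $A\le U\in\mathcal I$, restoring the missing entries one at a time leads from $A$ to $U$ in $|U|-|A|$ insertions, all within $\mathcal I$ by property 2. In particular, $J(A)\le J(U)$ when $J$ is $\mathcal I$-monotonic.

The problem is to maximize $J$ over the members of $\mathcal I$ of a given length $T\ge1$, which we assume to exist.

## 4. The greedy algorithm on fully extendable sets

### 4.1. The performance guarantee

The algorithm starts from $S^0=\varnothing$. For $k=0,\dots,T-1$, it makes an insertion $S^k\to S^{k+1}$ of largest gain, breaking ties arbitrarily. Some insertion is always available, by property 3 applied to $S^k$ and a sequence of length $T$. As in [1], the largest gain is taken to be attained, which is automatic for finite $\Omega$.

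**Theorem 1.** *Let $\mathcal I$ be fully extendable, and let $J$ be $\mathcal I$-monotonic and $\mathcal I$-submodular. For every $O\in\mathcal I$ of length $T$,*

$$J(O)-J(S^T)\le\Big(1-\frac1T\Big)^T\big(J(O)-J(\varnothing)\big). \tag{3}$$

*In particular, if $J(\varnothing)\ge0$, then $J(S^T)\ge(1-1/e)\,J(O)$.*

**Proof.** Fix $k<T$ and put $\delta=J(S^{k+1})-J(S^k)\ge0$. Call a member of $\mathcal I$ *capped* if no insertion into it gains more than $\delta$. By the greedy rule, $S^k$ is capped.

If $A$ is capped and $A\to B$, then $B$ is capped. Indeed, given $B\to C$, make the two insertions in the opposite order, $A\to B'\to C$, where $B'\in\mathcal I$ because $B'\le C$. By (2),

$$J(C)-J(B)\le J(B')-J(A)\le\delta .$$

By property 3, at most $T$ insertions lead from $S^k$ to a supersequence $U$ of $O$. Each is made into a capped sequence, so

$$J(O)\le J(U)\le J(S^k)+T\delta .$$

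Substituting for $\delta$ gives $J(O)-J(S^{k+1})\le(1-1/T)\big(J(O)-J(S^k)\big)$, and iterating gives (3). The last claim follows from $(1-1/T)^T\le1/e$ and $J(O)\ge J(\varnothing)\ge0$. $\square$

**Remark 1.** The condition $J(\varnothing)\ge0$ is tacit in [1], whose proof discards the term $(1-1/T)^TJ(\varnothing)$ in its last line. It cannot be omitted, as the constant function $J=-1$ shows. Inequality (3) needs no sign condition.

### 4.2. Comparison with the original proof

The proof in [1] partitions the positions of a common supersequence into old and new ones. It restores the new entries from left to right, forming a chain $S^k=\Lambda^{(0)},\dots,\Lambda^{(m)}$. For each $t$, it then forms a second sequence $U^{(t)}$, consisting of $S^k$ and the $t$-th new entry alone, and uses

$$J(\Lambda^{(t)})-J(\Lambda^{(t-1)})\le J(U^{(t)})-J(S^k). \tag{4}$$

This is [1, Eq. (14)]. Deriving it from the definition takes an inner induction with $t-1$ applications of (2), during which the $t$-th entry must be followed through the deletions.

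The proof above shares the common supersequence and the final recurrence with [1]. It needs no partition of positions, order of restoration, second family of sequences or inner induction, because being capped does not refer to any particular element or position. Submodularity serves only to show that insertions preserve this property. As a result, the proof also works in cases where (4) is false.

**Example 1.** Let $\Omega=\{a,b,c\}$, and let $\mathcal I$ consist of the subsequences of $(a,b,c)$. Put $J(S)=1$ if $S$ contains $c$ or contains both $a$ and $b$, and $J(S)=0$ otherwise. This function is $\mathcal I$-monotonic.

For $\delta\ge1$ every sequence is capped, and for $0\le\delta<1$ the capped sequences are those of value $1$. In both cases insertions preserve the property, so the rest of our proof applies unchanged. However, for $T=2$, $k=0$ and the optimal sequence $O=(a,b)$, inequality (4) would read

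$$1=J(a,b)-J(a)\le J(b)-J(\varnothing)=0.$$

## 5. A level-set analysis of the function $F_g$

Given $g:\Omega\to[0,\infty)$ and $F:\mathcal I\to\mathbb R$, the applications in [1] maximize

$$F_g(S)=\sum_{k=1}^{|S|}g(S_k)\big[F(S|_1^k)-F(S|_1^{k-1})\big],$$

where $S_k$ is the $k$-th entry of $S$ and $S|_1^k$ is its prefix of length $k$. We call $\mathcal I$ *$g$-ordered* if $g(S_1)\ge\dots\ge g(S_{|S|})$ for every $S\in\mathcal I$. This includes the $g$-ordered sets of [1].

The next result is [1, Theorem 2]. It is proved there by expanding the first and second variations of $F_g$ and summing by parts. One identity replaces both computations.

**Theorem 2.** *Let $\mathcal I$ be fully extendable and $g$-ordered. If $F$ is $\mathcal I$-monotonic, so is $F_g$. If $F$ is $\mathcal I$-submodular, so is $F_g$.*

**Proof.** For $t\ge0$, let $\pi_t$ delete from a sequence all entries $\sigma$ with $g(\sigma)\le t$. For $S\in\mathcal I$, the sequence $\pi_tS$ is a prefix of $S$. Hence the brackets in $F_g(S)$ with $g(S_k)>t$ sum to $F(\pi_tS)-F(\varnothing)$. Integrating over $t$ gives

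$$F_g(S)=\int_0^\infty\big[F(\pi_tS)-F(\varnothing)\big]\,dt, \tag{5}$$

where the integrand is a step function of bounded support.

Each of (1) and (2) passes from $F$ to $F\circ\pi_t$. If $\pi_t$ deletes a distinguished entry ($\sigma$, $\sigma_1$ or $\sigma_2$), the two sides are equal. Otherwise, the inequality is the one for $F$, with $\pi_tQ,\pi_tR,\pi_tS$ in place of $Q,R,S$. Subtracting a constant from the function and integrating preserve both inequalities, so (5) proves the claim. $\square$

**Corollary 1.** *Let $F:\mathbb H(\Omega)\to\mathbb R$ be invariant under permutations of the entries, and suppose that, for all sequences $S,R$ and all $\sigma\in\Omega$,*

$$0\le F(S\perp R\perp\sigma)-F(S\perp R)\le F(S\perp\sigma)-F(S).$$

*Let $\mathcal I$ be fully extendable and $g$-ordered. Then $F_g$ is $\mathcal I$-monotonic and $\mathcal I$-submodular. The greedy algorithm applied to $F_g$ satisfies $F_g(S^T)\ge(1-1/e)F_g(O)$ for every $O\in\mathcal I$ of length $T$.*

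**Proof.** Moving the distinguished entries to the right end turns (1) and (2) for $F$ into cases of the assumed inequalities. Now apply Theorem 2 and then Theorem 1, noting that $F_g(\varnothing)=0$. $\square$

## 6. Conclusions

The guarantee of Bernardini, Fagnani and Piacentini follows from the fact that a bound on the gains of all insertions survives an insertion. Exchanging two consecutive insertions proves this fact, and the classical recurrence then gives $1-1/e$. For their recursive objectives, the hypotheses of the guarantee are inherited from $F$ one level of $g$ at a time.
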